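\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\isdef}{\stackrel{\textrm{def}}{=}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{A shadowing theorem for Markov chains simulated with finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2015, Devroye and Gravel asked how the error of an approximate random variate propagates through a system. We study this question for Markov chains. Suppose that the transition density, on a cube or a torus, is bounded, bounded away from zero, and Lipschitz in the starting point. Then every simulation that is accurate to within $\epsilon$ at each step can be coupled with the exact chain so that, with probability one, the two trajectories stay within $K\epsilon$ of each other \emph{forever}. The constant $K$ is explicit, and neither contraction nor hyperbolicity is assumed. In particular, a finite automaton reading $d\log_2(1/\epsilon)+O(1)$ fair bits per step generates the whole infinite trajectory in dimension $d$ to within $\epsilon$. The same shadowing property holds, at equally spaced times, for diffusions on $\R^d$ with additive Brownian noise and a $C^1$ Lipschitz drift that is contracting outside a ball. For chains driven by $C^1$ random maps with uniformly bounded derivatives, we give a necessary and sufficient condition.
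\end{abstract}

\section{Introduction}

This paper describes how errors propagate when a Markov chain is simulated from random bits. An algorithm that reads finitely many fair bits cannot return a random variable with a density. Devroye and Gravel \cite{DG1,DG2} therefore require an \emph{$\epsilon$-approximation}: an output that can be coupled with the target so that the two are within distance $\epsilon$ with probability one. They extend the lower bound of Knuth and Yao \cite{KY} to this setting and match its main term by a rejection algorithm. In \cite{DG2} they ask what becomes of the guarantee when many approximate variates are combined in a system. The basic such system is a Markov chain, in which each output is the parameter of the next call. If one step can multiply distances by $\Lambda>1$, the obvious bound after $n$ steps is of order $\Lambda^n\epsilon$. This suggests that the working precision must grow linearly with the length of the run.

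We show that for large classes of chains, including chaotic ones, the errors do not accumulate at all. However the error of size $\epsilon$ is made at each step, the computed trajectory $(Y_n)$ can be coupled with a trajectory $(X_n)$ having \emph{exactly} the law of the true chain so that
\[
\PP\Big\{\sup_{n\ge0}\|X_n-Y_n\|\le K\epsilon\Big\}=1 .
\]
We characterize this property for chains driven by $C^1$ random maps with uniformly bounded derivatives (section \ref{sect:criterion}). We prove it, with an explicit $K$, for transition densities on a cube or torus that are bounded above and below and Lipschitz in the starting point (section \ref{sect:compact}). For these chains, a fixed number of extra bits per step suffices for a run of any length. We also prove it for diffusions on $\R^d$, observed at equally spaced times, with additive noise and a $C^1$ Lipschitz drift that is contracting outside a ball (section \ref{sect:noncompact}). Fast mixing alone is not enough (appendix \ref{app:a}), and in general the coupling cannot be built one step at a time (appendix \ref{app:b}).

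The model for such a statement is the shadowing lemma of Anosov and Bowen for hyperbolic maps (see Pilyugin \cite{Pil}). A classical shadow need not be statistically typical, however (Chandramoorthy and Wang \cite{CW}). Tupper \cite{Tup} introduced shadows with the correct distribution, on a bounded time interval and outside an event of small probability. Perturbation theory for Markov chains mostly compares the laws at one time (Jerrum \cite{Jer}, Rudolf and Schweizer \cite{RS}). Johndrow and Mattingly \cite{JM} couple whole trajectories so that they agree except at a small fraction of the times, at which they may be far apart. For diffusions that are not globally contracting, exponential contraction of the law at time $t$ in the Wasserstein $L_\infty$-distance was proved by Wang \cite{Wang} in the ultracontractive case, and recently for a class of Langevin diffusions \cite{Lang}; see also Monmarch\'e \cite{Mon}. These results allow a different coupling for each $t$, and appendix \ref{app:a} shows that contraction of this kind does not imply shadowing. To our knowledge, a linear bound that holds at all times, with probability one and with the exact law, is new for the chains treated here.

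\section{Couplings of trajectories}\label{sect:couplings}

The state space $D$ is the cube $[0,1]^d$, the torus $\T^d=\R^d/\mathbb{Z}^d$, or $\R^d$. Distances are measured by a norm $\|\cdot\|$ (on the torus, by the quotient distance), and $|\nabla f|$ is the dual norm of the gradient. For a function $F$ of several states, $\nabla_kF$ is the gradient in the state at time $k$. We write $C^1_b$ for the bounded functions with bounded continuous gradient, and $\mu F$ for $\int F\,d\mu$.

Let $(X_n)_{n\ge0}$ be a Markov chain with initial law $\mu$ and kernel $P$. A $D$-valued process $(Y_n)_{n\ge0}$ is an \emph{$\epsilon$-simulation} of it if $Y_0$ is an $\epsilon$-approximation of $\mu$ and, almost surely, the conditional law of $Y_{n+1}$ given $Y_0,\dots,Y_n$ is an $\epsilon$-approximation of $P(Y_n,\cdot)$. The errors may be biased and may depend on the entire past. The kernel has the \emph{shadowing property with constant $K$} if, for every $\mu$ and $\epsilon>0$, every $\epsilon$-simulation can be coupled with $(X_n)$ so that $\sup_n\|X_n-Y_n\|\le K\epsilon$ almost surely. Changing the norm only changes $K$.

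For laws $\mu,\nu$ on $D^N$ and $w\in[0,\infty)^N$, write $\mu\approx_w\nu$ if there is a coupling $(Z,Z')$ with $\|Z_k-Z'_k\|\le w_k$ for all $k$, almost surely. By Strassen's theorem \cite{Str}, this holds if and only if
\begin{equation}\label{strassen}
\mu(Q)\le\nu(Q^w)\quad\text{for all compact }Q\subseteq D^N,
\end{equation}
where $Q^w$ is the set of $z'$ for which some $z\in Q$ has $\|z_k-z_k'\|\le w_k$ for all $k$.

We use three properties of this relation. By (\ref{strassen}), it is preserved when both sides are mixed over a common parameter. By gluing, $\mu\approx_w\nu\approx_{w'}\nu'$ implies $\mu\approx_{w+w'}\nu'$. Finally, it holds for laws of infinite sequences as soon as it holds on every finite horizon. Indeed, the couplings that satisfy the first $N$ constraints form a decreasing sequence of nonempty weakly compact sets.

Our couplings all come from the following lemma, a version for trajectories of Kuwada's duality \cite{Kuw} between gradient bounds and Wasserstein bounds.

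\begin{lemma}\label{lem:dual}
Let $w_1,\dots,w_N>0$, and let $(\mu_t)_{0\le t\le1}$ be a measurable family of laws on $D^N$. Suppose that for all $F\in C_b^1(D^N)$ and $t<t'$,
\[
|\mu_{t'}F-\mu_tF|\le\int_t^{t'}\sum_{k=1}^Nw_k\,\mu_u|\nabla_kF|\,du .
\]
Then $\mu_0\approx_w\mu_1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Fix a nonempty compact set $Q$ and $\eta>0$. Let $\Delta(z)$ be the distance from $z$ to $Q$ in the metric $\max_k\|z_k-z'_k\|/w_k$. Mollifying $\Delta$ (in the ambient space, if $D$ is the cube) gives a smooth $\psi$ with $|\psi-\Delta|\le\eta$ and $\sum_kw_k|\nabla_k\psi|\le1$. Let $\phi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[2\eta,\infty)$. Put
\[
F^t=\phi(\psi-t),\qquad G^t=\partial_tF^t=-\phi'(\psi-t).
\]
Then $\sum_kw_k|\nabla_kF^t|\le G^t$. The hypothesis, applied to $G^t$, shows that $u\mapsto\mu_uG^t$ is Lipschitz, uniformly in $t$. Applying it to $F^t$, we get
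\[
\mu_{t+h}F^{t+h}-\mu_tF^t\ge h\,\mu_{t+h}G^t-\int_t^{t+h}\mu_uG^t\,du-O(h^2)\ge-O(h^2),
\]
uniformly in $t$. Sum over a partition of $[0,1]$ of mesh $h$, and let $h\downarrow0$. This yields
\[
\mu_0(Q)\le\mu_0F^0\le\mu_1F^1\le\mu_1\{\Delta\le1+3\eta\}.
\]
Letting $\eta\downarrow0$ gives (\ref{strassen}).
\end{proof}

A telescoping argument reduces a sequence of errors to a single one.

\begin{lemma}\label{lem:add}
Suppose that whenever $\|x-x'\|\le\epsilon$, the exact chains started at $x$ and $x'$ can be coupled so that $\|X_k-X_k'\|\le a_k$ for all $k\ge0$, almost surely. Then every $\epsilon$-simulation can be coupled with the exact chain so that $\sup_n\|X_n-Y_n\|\le\sum_{k\ge0}a_k$ almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:add}]
Let $\nu_j$ be the law of the process that follows $Y$ up to time $j$ and then continues as the exact chain started at $Y_j$. Let $\nu_{-1}$ be the law of $X$. The laws $\nu_{j-1}$ and $\nu_j$ agree before time $j$. Given that common past, both continue as exact chains, from two laws at time $j$ that can be coupled within $\epsilon$. Mix over this coupling, and then over the past. We obtain $\nu_{j-1}\approx_w\nu_j$, with $w_n=0$ for $n<j$ and $w_n=a_{n-j}$ for $n\ge j$. Glue these relations for $0\le j\le N$. Since $\nu_N$ is the law of $Y$ up to time $N$, the claim holds on every finite horizon, and hence on the infinite one.
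\end{proof}

\section{A criterion for shadowing}\label{sect:criterion}

In this section $D$ is $\R^d$ or $\T^d$. Call the chain \emph{regular} if $X_{n+1}=\Phi(X_n,\xi_{n+1})$, where the $\xi_n$ are i.i.d.\ and each map $\Phi(\cdot,\xi)$ is $C^1$ with derivative bounded by a constant $\Lambda$. The constant may be arbitrarily large. We write $\E_x$ for expectation when $X_0=x$.

\begin{theorem}\label{thm:criterion}
For a regular chain, the following are equivalent.
\begin{enumerate}
\item[(i)] The shadowing property holds with some constant $K>1$.
\item[(ii)] There are $A\ge1$ and $\theta\in(0,1)$ such that for all $x$, $N$ and $F\in C_b^1(D^N)$,
\[
\big|\nabla_x\E_xF(X_1,\dots,X_N)\big|\le A\sum_{k=1}^N\theta^k\,\E_x|\nabla_kF(X_1,\dots,X_N)| .
\]
\item[(iii)] There are $A\ge1$ and $\theta\in(0,1)$ such that the chains started at any $x$ and $x'$ can be coupled so that, almost surely,
\[
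\|X_k-X_k'\|\le A\theta^k\|x-x'\|\quad\text{for all }k\ge0 .
\]
\end{enumerate}
Given $K$, one may take $A=K$ and $\theta=1-1/K$. Given $A$ and $\theta$, one may take $K=A/(1-\theta)$.
\end{theorem}

\begin{remark}
Thus errors stay of order $\epsilon$ exactly when a single error can be made to die out at a deterministic exponential rate. This is reminiscent of the theorem of Pilyugin and Tikhomirov \cite{PT} that Lipschitz shadowing for a diffeomorphism implies structural stability.
\end{remark}

The following notation is used again in section \ref{sect:noncompact}. Let $F$ be a $C_b^1$ function of finitely many of the states $x_0,x_1,\dots$. Let $F_k(x_0,\dots,x_k)$ be the expected value of $F$ when the first states are $x_0,\dots,x_k$ and the later ones follow the chain started at $x_k$. By regularity, $F_k\in C_b^1$. For a fixed starting point $x$, define
\[
g_k\isdef\E_x|\nabla_kF|,\qquad s_k\isdef\E_x|\nabla_kF_k| ,
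\]
where functions are evaluated along the chain. So $g_k$ measures the effect of moving $X_k$ alone, and $s_k$ the effect of moving $X_k$ and restarting the chain there. Both vanish for large $k$. Differentiation under the expectation gives
\begin{equation}\label{jensen}
\E_x|\nabla_kF_n|\le g_k\qquad(k<n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
To see that (ii) implies (iii), apply Lemma \ref{lem:dual} to the laws of the chains started along a shortest segment from $x$ to $x'$. Lemma \ref{lem:add} shows that (iii) implies (i).

Assume (i), and let $F$ depend on $x_0,\dots,x_N$. We build a simulation whose errors increase $F$ as fast as possible. Choose measurable vectors $e_k(x_0,\dots,x_k)$ of norm at most one with $e_k\cdot\nabla_kF_k=|\nabla_kF_k|$. Set
\[
Z_0=x,\qquad Y_k=Z_k+\epsilon\,e_k(Y_{<k},Z_k),\qquad Z_{k+1}=\Phi(Y_k,\xi_{k+1}).
\]
Then $Y$ is an $\epsilon$-simulation of the chain started at $x$, and $\E F_k(Y_{<k},Z_k)=\E F_{k-1}(Y_{<k})$ for $k\ge1$. As $\epsilon\downarrow0$, both $Y_k$ and $Z_k$ tend to the exact chain driven by the same $\xi$'s. By bounded convergence,
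\[
\E F(Y)-\E F(X)=\sum_{k=0}^N\E\big(F_k(Y_{<k},Y_k)-F_k(Y_{<k},Z_k)\big)=\epsilon\sum_{k=0}^Ns_k+o(\epsilon).
\]
Under the coupling provided by (i), the left side is at most $K\epsilon\sum_kg_k+o(\epsilon)$, by the mean value theorem and bounded convergence. Hence, for every $F$,
\[
\sum_ks_k\le K\sum_kg_k .
\]

Apply this inequality to $F_n$ in place of $F$. With $S_n=\sum_{k\le n}s_k$ and $G_n=\sum_{k\le n}g_k$, (\ref{jensen}) gives
\[
S_n\le K(G_{n-1}+s_n)=K(G_{n-1}+S_n-S_{n-1}),\qquad n\ge1 .
\]
That is, $S_{n-1}\le G_{n-1}+\theta S_n$ with $\theta=1-1/K$. The sequence $S_n$ is bounded, so iteration yields
\[
s_0\le\sum_{n\ge0}\theta^nG_n=K\sum_{k\ge0}\theta^kg_k .
\]
When $F$ does not depend on $x_0$, this is (ii).
\end{proof}

\section{Shadowing for chains with compact state space}\label{sect:compact}

In this section $D$ is $[0,1]^d$ or $\T^d$, and $\|\cdot\|$ is the $L_\infty$-norm. The kernel has a density $p(x,y)$, and regularity is not assumed. The modulus of continuity of $p$ in the starting point is
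\[
\omega(\epsilon)\isdef\sup\big\{|p(x,y)-p(x',y)|:\ \|x-x'\|\le\epsilon,\ y\in D\big\}.
\]

\begin{theorem}\label{thm:compact}
Suppose that $0<m\le p\le M<\infty$. Then every $\epsilon$-simulation can be coupled with the exact chain so that, almost surely,
\[
\sup_{n\ge0}\|X_n-Y_n\|\le\epsilon+8\Big(\frac Mm\Big)^4\omega(\epsilon).
\]
In particular, if $\omega(\epsilon)\le L\epsilon$ for all $\epsilon$, the shadowing property holds with $K=1+8L(M/m)^4$.
\end{theorem}

\begin{remark}
The theorem covers $X_{n+1}=S(X_n)+\xi_{n+1}$ on $\T^d$ for every Lipschitz map $S$, however chaotic, provided that the noise has a positive Lipschitz density. It also covers the sweeps of the Gibbs sampler for a positive Lipschitz density on the cube. A polynomial dependence on $1/m$ is unavoidable: appendix \ref{app:a} gives examples with bounded $L$ and $M$ for which $K\ge1/(6m)$.
\end{remark}

The proof starts from the elementary inequality
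\begin{equation}\label{poincare}
\int_D\int_D|f(u)-f(v)|\,du\,dv\le\frac12\int_D|\nabla f| .
\end{equation}
For $d=1$, the left side is at most $\int_0^12t(1-t)|f'(t)|\,dt$. For general $d$, change one coordinate at a time, and recall that $|\nabla f|$ is now the $L_1$-norm of the gradient. We need a version of (\ref{poincare}) for trajectories, with a constant that does not depend on their length.

\begin{lemma}\label{lem:path}
Let $Z=(Z_1,\dots,Z_n)$ be a Markov chain on $D$ with $Z_1$ uniform and with transition density $q$, where $0<q_-\le q\le q_+$. For $F\in C_b^1(D^n)$,
\[
\E|F(Z)-\E F(Z)|\le\frac{q_+^3}{2q_-^2}\sum_{j=1}^n\E|\nabla_jF(Z)| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Let $Z'$ be an independent copy of $Z$. The left side is at most
\[
\E|F(Z)-F(Z')|\le\sum_{j=1}^n\E\big|F(Z_{<j},Z_j,Z'_{>j})-F(Z_{<j},Z_j',Z'_{>j})\big| .
\]
Fix $j$, and write the density of $Z$ as
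\[
\alpha(z_{<j})\,q(z_{j-1},z_j)\,q(z_j,z_{j+1})\,\beta(z_{>j}),
\]
where $\alpha$ and $\beta$ are the products of the earlier and later transition densities. A factor that is missing for $j=1$ or $j=n$ is replaced by $1\in[q_-,q_+]$. The density of $Z_j'$ is at most $q_+$, so $(Z_{<j},Z_j,Z_j',Z'_{>j})$ has density at most $q_+^3\alpha(z_{<j})\beta(z'_{>j})$. Integrate over $z_j$ and $z_j'$ using (\ref{poincare}). The $j$-th term is at most
\[
\frac{q_+^3}2\int\alpha(z_{<j})\beta(z_{>j})|\nabla_jF(z)|\,dz\le\frac{q_+^3}{2q_-^2}\E|\nabla_jF(Z)| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
Let $\E_*$ refer to the chain $X_1,X_2,\dots$ with $X_1$ uniform. We generate it by the classical splitting construction (see Nummelin \cite{Num}). At each time $k\ge2$, toss a coin that shows heads with probability $m/2$. On heads, draw $X_k$ uniformly. On tails, draw it from $q(X_{k-1},\cdot)$, where
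\[
q=\frac{p-m/2}{1-m/2}.
\]
Since $m\le1$, Lemma \ref{lem:path} applies to $q$ with $q_+\le2M$ and $q_+/q_-\le2M/m$. Its constant is thus at most $4M^3/m^2$.

Let $\tau$ be the time of the first head. Given the trajectory, the coins are independent, and the $k$-th shows heads with probability $m/(2p(X_{k-1},X_k))$. Therefore
\begin{equation}\label{tau}
\PP_*\{\tau>k\mid X_1,X_2,\dots\}\le\theta^{k-1},\qquad\theta\isdef1-\frac m{2M}.
\end{equation}

Take $F\in C_b^1(D^N)$, and put $f(z)=\E_*(F\mid X_1=z)$. Let $\mathcal G$ be generated by $\tau$ and $(X_k)_{k\ge\tau}$. Given $\mathcal G$, the states $X_1,\dots,X_{\tau-1}$ form a chain with uniform start and transition density $q$. In particular, $X_1$ is independent of $\mathcal G$, and so
\[
f(X_1)-\E_*F=\E_*\big(F-\E_*(F\mid\mathcal G)\,\big|\,X_1\big).
\]
We now use Jensen's inequality, then Lemma \ref{lem:path} conditionally on $\mathcal G$, and then (\ref{tau}):
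\begin{align}
\int_D|f-\E_*F|&\le\E_*\big|F-\E_*(F\mid\mathcal G)\big|\notag\\
&\le\frac{4M^3}{m^2}\sum_{k=1}^N\E_*\big(|\nabla_kF|\,\ind_{\{\tau>k\}}\big)
\le\frac{4M^3}{m^2}\sum_{k=1}^N\theta^{k-1}\E_*|\nabla_kF| .\label{key}
\end{align}

Let $\|x-x'\|\le\epsilon$, and let $\mu_t$ be the law of $(X_1,\dots,X_N)$ when $X_1$ has density $(1-t)p(x,\cdot)+t\,p(x',\cdot)$. This density is at least $m$, so $\E_*|\nabla_kF|\le\mu_t|\nabla_kF|/m$. By (\ref{key}),
\begin{align*}
\Big|\frac d{dt}\mu_tF\Big|&=\Big|\int_D\big(p(x',z)-p(x,z)\big)\big(f(z)-\E_*F\big)\,dz\Big|\\
&\le\sum_{k=1}^Na_k\,\mu_t|\nabla_kF|,\qquad a_k\isdef4\Big(\frac Mm\Big)^3\omega(\epsilon)\,\theta^{k-1}.
\end{align*}
By Lemma \ref{lem:dual}, the chains started at $x$ and $x'$ can be coupled within $a_k$ at all times $k\ge1$. (If $\omega(\epsilon)=0$, this is trivial.) Lemma \ref{lem:add}, with $a_0=\epsilon$, completes the proof, because $\sum_{k\ge1}\theta^{k-1}=2M/m$.
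\end{proof}

We can now bound the bit complexity of a trajectory.

\begin{corollary}\label{cor:bits}
Let $D=[0,1]^d$, $0<m\le p\le M$, and $\omega(\delta)\le L\delta$ for all $\delta$. Let $K$ be as in Theorem \ref{thm:compact}, and fix $X_0=x$ and $\epsilon\in(0,1]$. There is a finite automaton that reads exactly
\[
d\,\Big\lceil\log_2\frac{KM}{m\epsilon}\Big\rceil
\]
fair bits per step, and whose output can be coupled with the chain so that $\sup_n\|X_n-Y_n\|\le\epsilon$ almost surely. Any algorithm that achieves this accuracy for $n$ steps needs at least $n\big(d\log_2(1/\epsilon)-d-\log_2M\big)$ bits on average.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:bits}]
Let $\delta=\epsilon/K$ and $k=\lceil\log_2(M/(m\delta))\rceil$. The states of the automaton form a finite grid that comes within $\delta/2$ of every point, and $Y_0$ is a grid point nearest to $x$. For each state $y$, cut $D$ along the first coordinate into $2^k$ slabs of equal $P(y,\cdot)$-mass. Cut each slab in the same way along the second coordinate, and so on. The conditional density of the coordinate being cut is at least $m/M$, so the resulting $2^{dk}$ boxes have sides at most $2^{-k}M/m\le\delta$. The automaton picks a box with $dk$ bits and moves to a grid point nearest to its center. This is a $\delta$-simulation, and Theorem \ref{thm:compact} applies.

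By \cite{DG1}, an $\epsilon$-approximation of a density $f$ on $[0,1]^{nd}$ needs at least $\int f\log_2(1/f)+nd\log_2(1/\epsilon)-nd$ bits on average. The density of $(X_1,\dots,X_n)$ is at most $M^n$, which gives the lower bound.
\end{proof}

\begin{remark}
No special generator is needed. If each $p(x,\cdot)$ is also Riemann-integrable and the oracle of \cite{DG2} is available for it, then calling the rejection algorithm of \cite{DG2} with accuracy $\epsilon/K$ at each step yields an $\epsilon$-approximation of the infinite trajectory.
\end{remark}

Errors in the density can be treated in the same way. Applying (\ref{poincare}) and Lemma \ref{lem:dual} to $(1-t)f+tg$ shows that, for densities $f,g\ge m$ on $D$,
\begin{equation}\label{density}
g\text{ is an $\epsilon$-approximation of }f,\quad\text{with }\epsilon=\frac{\sup|f-g|}{2m}.
\end{equation}
Here is one consequence.

\begin{corollary}\label{cor:euler}
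Let $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$ on $\T^d$, with $b$ and $\sigma$ smooth and $\sigma\sigma^{\top}$ positive definite. Let $X^h$ be its Euler scheme with the same starting point and with step $h$, where $1/h$ is an integer. There is a coupling under which, almost surely, $\|X_n-X_n^h\|\le Ch$ for all integers $n\ge0$. The constant $C$ depends only on $b$ and $\sigma$.
\end{corollary}

\begin{remark}
Under the usual coupling, the error is in general of order $\sqrt h$ already on a bounded interval. Corollary \ref{cor:euler} concerns integer times only. For transport bounds between entire paths on a bounded interval, see Alfonsi, Jourdain and Kohatsu-Higa \cite{AJK}.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:euler}]
The time-one density $p$ on $\T^d$ is smooth and positive, so Theorem \ref{thm:compact} applies with $m=\min p$. For uniformly elliptic equations on $\R^d$ whose coefficients are smooth and bounded together with their derivatives, the time-one densities of the diffusion and of the scheme differ by at most $C'he^{-c\|x-y\|^2}$ (Gobet and Labart \cite{GL}). Summing over integer translates gives $\sup|p-p^h|\le C''h$ on the torus. If $C''h\le m/2$, then by (\ref{density}), $(X_n^h)_{n\ge0}$ is a $(C''h/m)$-simulation of $(X_n)_{n\ge0}$. For larger $h$, it suffices that the torus is bounded.
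\end{proof}

\section{Shadowing for diffusions with non-compact state space}\label{sect:noncompact}

On $\R^d$, a transition density has no positive lower bound, and a guarantee that holds with probability one must cover arbitrarily wild excursions. In this section $\|\cdot\|$ is the Euclidean norm, $B_u$ is the closed ball of radius $u$ about the origin, and $W$ is a standard Brownian motion.

\begin{theorem}\label{thm:diffusion}
Let $dX_t=b(X_t)\,dt+\sigma\,dW_t$ on $\R^d$, where $\sigma>0$ is a constant and $b$ is $C^1$ with bounded derivative $Db$. Suppose that for some $\kappa,R_b>0$,
\[
v\cdot Db(x)v\le-\kappa\|v\|^2\qquad\text{for all }v\text{ and all }x\notin B_{R_b}.
\]
Then, for every $h>0$, the chain $(X_{nh})_{n\ge0}$ has the shadowing property.
\end{theorem}

\begin{remark}
The drift need not be a gradient. It may be strongly expanding inside the ball, and the noise may be arbitrarily weak. The constant $K$ depends on $b$, $\sigma$ and $h$, and is not explicit. One step of the simulation approximates the transition of the diffusion over time $h$, so this is not a statement about the Euler scheme.
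\end{remark}

By scaling time and space, we may assume that $\sigma=h=1$. Let $L=\sup\|Db\|$. The chain is regular with $\Lambda=e^L$, and we will verify condition (ii) of Theorem \ref{thm:criterion}. Throughout, $c$ and $C$ denote positive constants that depend only on $b$. We begin with three estimates for a single step.

\begin{lemma}\label{lem:step}
There are $\rho\in(0,1)$ and positive constants $M$, $C_0$, $R_0$ such that the following hold for all $x\in\R^d$, $f\in C_b^1(\R^d)$ and $t>0$.
\begin{enumerate}
\item[(a)] The kernel has a density $p\le M$, which is bounded away from zero on bounded subsets of $\R^d\times\R^d$.
\item[(b)] $\E_x\big(|f(X_1)|\,\ind_{\{\|X_1\|>\rho\|x\|+t\}}\big)\le(C_0/t)\big(P|\nabla f|(x)+P|f|(x)\big)$.
\item[(c)] $|\nabla Pf(x)|\le\rho\,P|\nabla f|(x)+C_0\ind_{\{\|x\|\le R_0\}}P|f|(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
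Part (a) follows from the bounds
\[
c\,e^{-C\|y-\vartheta(x)\|^2}\le p(x,y)\le C\,e^{-c\|y-\vartheta(x)\|^2},
\]
valid for Lipschitz drifts, where $\vartheta$ is the time-one flow of $\dot x=b(x)$ (Delarue and Menozzi \cite{DM}).

For the other parts, we take $\rho=(1+e^{-\kappa/2})/2$ and first prove a covariance inequality for $\nu=P(x,\cdot)$. As a function of $W$, the point $X_1$ is $e^L$-Lipschitz along Cameron--Martin shifts. By the Gaussian isoperimetric inequality (Borell \cite{Bor}), a Borel set $Q$ with $a=\min\{\nu(Q),1-\nu(Q)\}$ has $\nu$-boundary measure at least $c\,a\sqrt{\log(1/a)}$. Let $|u|\le1$ and $\nu|u|\le\beta\le1/2$. Since $a\sqrt{\log(1/a)}$ increases on $(0,1/2]$,
\[
|\Cov_\nu(\ind_Q,u)|\le2\min\{a,\beta\}\le\frac{2a\sqrt{\log(1/a)}}{\sqrt{\log(1/\beta)}} .
\]
Integrate over the level sets of a bounded Lipschitz function $f$. The co-area inequality gives
\begin{equation}\label{cov}
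|\Cov_\nu(f,u)|\le\frac{C}{\sqrt{\log(1/\beta)}}\,\nu|\nabla f| .
\end{equation}

To prove (b), note that a segment meets $B_{R_b}$ in length at most $2R_b$. Hence
\[
(b(x)-b(y))\cdot(x-y)\le-\kappa\|x-y\|^2+C\|x-y\| .
\]
Compare $X$ with the solution started at $0$ and driven by the same $W$. With $W^*=\sup_{t\le1}\|W_t\|$, Gronwall's inequality gives $\|X_1\|\le e^{-\kappa}\|x\|+C(1+W^*)$. For $t$ larger than some constant $t_0$, the event in (b) thus has probability at most $e^{-ct^2}\le1/2$. Apply (\ref{cov}) to $|f|$ and the indicator of this event. For $t\le t_0$, part (b) holds as soon as $C_0\ge t_0$.

To prove (c), we steer a perturbation of $x$ by shifting the noise, as in Hairer and Mattingly \cite{HM}. We choose the shift so that its stochastic integral is bounded. Let $\lambda=L+\kappa$. Take a smooth compactly supported $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,R_b]$ and satisfies $r|\chi'(r)|\le\kappa/(2\lambda)$. Such a function exists because $\int^\infty dr/r$ diverges. Put $\Psi(x)=\lambda\chi(\|x\|)x$. The matrix $D\Psi$ is symmetric, equals $\lambda I$ on $B_{R_b}$, and is at least $-(\kappa/2)I$ everywhere. So $v\cdot(Db-D\Psi)v\le-(\kappa/2)\|v\|^2$ everywhere. For a unit vector $v$, let
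\[
\dot V_t=(Db-D\Psi)(X_t)V_t,\qquad V_0=v,\qquad\Theta=\int_0^1D\Psi(X_t)V_t\cdot dW_t .
\]
Then $\|V_t\|\le e^{-\kappa t/2}$.

Let $J_t$ be the derivative of $X_t$ with respect to $x$. The difference $U_t=J_tv-V_t$ solves $\dot U=Db(X)U+D\Psi(X)V$ with $U_0=0$. It is therefore the derivative of $X_t$ under the adapted shift $\int_0^\cdot D\Psi(X)V\,dt$ of $W$. Differentiating Girsanov's formula along this shift gives $\E(\nabla f(X_1)\cdot U_1)=\E(f(X_1)\Theta)$. Hence
\begin{equation}\label{ibp}
\nabla Pf(x)\cdot v=\E\big(\nabla f(X_1)\cdot V_1\big)+\E\big(f(X_1)\Theta\big).
\end{equation}
With $\mathcal L=b\cdot\nabla+\frac12\Delta$ acting on each component, It\^o's formula gives
\[
\Theta=\Psi(X_1)\cdot V_1-\Psi(x)\cdot v-\int_0^1\big(\mathcal L\Psi(X_t)\cdot V_t+\Psi(X_t)\cdot\dot V_t\big)\,dt .
\]
Since $\Psi$ has compact support, $|\Theta|\le C$. So (\ref{ibp}) yields $|\nabla Pf|\le e^{-\kappa/2}P|\nabla f|+C\,P|f|$ everywhere.

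Moreover, $\Theta=0$ unless $X$ visits the support of $\Psi$ by time $1$. The probability of a visit tends to $0$ as $\|x\|\to\infty$, because $\inf_{t\le1}\|X_t\|\ge e^{-L}\|x\|-C(1+W^*)$. As $\E\Theta=0$, the last term of (\ref{ibp}) is the covariance of $f(X_1)$ and $\E(\Theta\mid X_1)$. By (\ref{cov}), it is at most $(\rho-e^{-\kappa/2})P|\nabla f|(x)$ in absolute value when $\|x\|$ exceeds a suitable $R_0$. This proves (c).
\end{proof}

Recall $F_k$, $g_k$ and $s_k$ from section \ref{sect:criterion}. By the chain rule,
\[
\nabla_kF_k(x_{\le k})=\int\nabla_kF_{k+1}(x_{\le k},y)\,P(x_k,dy)+\nabla Pf(x_k),\qquad f=F_{k+1}(x_{\le k},\cdot).
\]
A constant may be subtracted from $f$. Thus Lemma \ref{lem:step}(c) and (\ref{jensen}) give, for both $H=0$ and $H=F_k$,
\begin{equation}\label{rec}
s_k\le g_k+\rho\,s_{k+1}+C_0\,\E_x\big(|F_{k+1}-H|\,\ind_{\{\|X_k\|\le R_0\}}\big).
\end{equation}
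We must bound the last term by an arbitrary multiple of the $g_j$'s plus a \emph{small} multiple of a later $s_j$. The first step is a tail bound that is uniform in time.

\begin{lemma}\label{lem:tail}
There is a constant $C_1$ such that for all $x\in B_{R_0}$, $1\le n\le\ell$, $R>0$ and $F=F(x_1,\dots,x_\ell)\in C_b^1$,
\[
\E_x\big(|F|\,\ind_{\{\|X_n\|>R\}}\big)\le\frac{C_1}R\,\mathcal N,\qquad\mathcal N\isdef\E_x|F|+\sum_{k=1}^\ell g_k .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Replacing $F$ by $\sqrt{F^2+\eta^2}$ and letting $\eta\downarrow0$, we may assume that $F\ge0$. Taking $C_1\ge2R_0$, we may also assume that $R>2R_0$. Since $s_\ell=g_\ell$, (\ref{rec}) with $H=0$ gives $s_k\le C\mathcal N$ for $1\le k\le\ell$.

Put $t=(1-\sqrt\rho)(R-R_0)$ and $t_k=t\rho^{-(n-k)/2}$. If $\|X_k\|\le\rho\|X_{k-1}\|+t_k$ for all $1\le k\le n$, then $\|X_n\|\le R_0+\sum_k\rho^{n-k}t_k\le R$. Apply Lemma \ref{lem:step}(b) conditionally on $X_{<k}$, to the function $F_k(X_{<k},\cdot)$. We get
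\[
\E_x\big(F\ind_{\{\|X_n\|>R\}}\big)\le\sum_{k=1}^n\E_x\big(F_k\ind_{\{\|X_k\|>\rho\|X_{k-1}\|+t_k\}}\big)\le\sum_{k=1}^n\frac{C_0}{t_k}(s_k+\E_xF)\le\frac{C\mathcal N}R .\qedhere
\]
\end{proof}

With $F=1$, the lemma gives $\PP_x\{\|X_n\|>R\}\le C_1/R$ for $x\in B_{R_0}$. The chain is Feller and tight, so it has an invariant law $\pi$. All the laws $P(z,\cdot)$ are equivalent, so Doob's theorem (see \cite{KS}) gives $\|P^n(z,\cdot)-\pi\|_1\to0$ for every $z$, where $\|\cdot\|_1$ is the total variation norm. For every $R$,
\[
\delta_n\isdef\sup_{x\in B_{R_0}}\E_x\|P^n(X_1,\cdot)-\pi\|_1\le M\int_{B_R}\|P^n(z,\cdot)-\pi\|_1\,dz+\frac{2C_1}R .
\]
Hence $\delta_n\to0$. The next lemma takes the place of (\ref{key}).

\begin{lemma}\label{lem:main}
For every $\eta>0$ there are $\ell\ge3$ and $C_\eta$ such that for all $x\in B_{R_0}$ and $F=F(x_1,\dots,x_\ell)\in C_b^1$,
\[
\E_x|F_1-F_0|\le\eta\,g_\ell+C_\eta\sum_{k=1}^{\ell-1}g_k .
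\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:main}]
We approximate $F$ by a compactly supported function of $X_\ell$ alone, on which $X_1$ has little influence. Let $\gamma=\sum_{k<\ell}g_k$ and $r=4C_1$. For $u\ge r$, the $L_1$ Poincar\'e inequality provides a constant $c_P(u)$ such that $\int_{B_u}|G|\le c_P(u)\int_{B_u}|\nabla G|$ whenever $\int_{B_r}G=0$. Set
\[
a(u)=\frac{2c_P(u)}{\inf_{B_r\times B_u}p},
\]
and note that $a(u)$ does not depend on $\ell$. Fix $R\ge r$ and $\ell\ge3$, to be chosen at the end. Below, $C'$ denotes constants that may depend on $R$ and $\ell$, but not on $x$ or $F$.

Let $T=\ell R(1+Ma(R))$, and define the events
\[
E=\{\|X_k\|\le T\text{ for }1\le k<\ell\},\qquad E_0=E\cap\{\|X_{\ell-1}\|\le r\}.
\]
Then $\PP_x(E^c)\le\ell C_1/T\le1/4$ and $\PP_x(E_0)\ge1/2$. Define
\[
G(y)=\E_x\big(F(X_1,\dots,X_{\ell-1},y)\mid E_0\big).
\]
Subtracting a constant from $F$, we may assume that $\int_{B_r}G=0$. Restricting the expectation that defines $g_\ell$ to $E_0\cap\{X_\ell\in B_u\}$ gives $g_\ell\ge\frac12\inf_{B_r\times B_u}p\cdot\int_{B_u}|\nabla G|$. Therefore
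\begin{equation}\label{G}
\int_{B_u}|G|\le a(u)\,g_\ell\qquad(u\ge r).
\end{equation}

The number $G(y)$ is an average of $F(\cdot,y)$ over the convex set $B_T^{\ell-1}$, with respect to a density bounded by $2M^{\ell-1}$. The $L_1$ Poincar\'e inequality on that set gives
\[
\int_{B_T^{\ell-1}}|F(z,y)-G(y)|\,dz\le C'\sum_{k<\ell}\int_{B_T^{\ell-1}}|\nabla_kF(z,y)|\,dz .
\]
On $B_T^{\ell-1}\times B_R$, the density of $(X_1,\dots,X_\ell)$ lies between two positive constants, uniformly in $x\in B_{R_0}$. Integration over $y\in B_R$ thus yields
\begin{equation}\label{bulk}
\E_x\big(|F-G(X_\ell)|\,\ind_{E\cap\{\|X_\ell\|\le R\}}\big)\le C'\gamma .
\end{equation}

For $u\in\{r,R\}$, let $H_u=G(X_\ell)\ind_{\{\|X_\ell\|\le u\}}$. The event $E$ depends only on $X_{<\ell}$, and $p\le M$. So Lemma \ref{lem:tail} and (\ref{G}) give
\[
\E_x\big((|F|+|H_u|)\ind_{E^c}\big)\le\frac{\ell C_1}T\big(1+Ma(R)\big)\mathcal N=\frac{C_1}R\,\mathcal N .
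\]
Combine this with (\ref{bulk}), and use Lemma \ref{lem:tail} on the event $\{\|X_\ell\|>u\}$:
\begin{equation}\label{approx}
\E_x|F-H_u|\le\frac{2C_1}u\,\mathcal N+C'\gamma .
\end{equation}

We use (\ref{approx}) twice. For $u=r$, the coefficient of $\mathcal N$ is $1/2$, and $\E_x|H_r|\le Ma(r)g_\ell$. Since $\mathcal N=\E_x|F|+\gamma+g_\ell$, it follows that
\[
\mathcal N\le C_2\,g_\ell+C'\gamma,\qquad C_2\isdef2+2Ma(r).
\]
The constant $C_2$ depends on neither $R$ nor $\ell$. For $u=R$, we then obtain
\[
\E_x|F-H_R|\le\frac{2C_1C_2}R\,g_\ell+C'\gamma .
\]

Finally, $\E_x(H_R\mid X_{<\ell})$ is a function of $X_{\ell-1}$ bounded by $Ma(R)g_\ell$ in absolute value. Comparing with its integral under $\pi$, we get
\[
\E_x\big|\E_x(H_R\mid X_1)-\E_xH_R\big|\le2Ma(R)\,\delta_{\ell-2}\,g_\ell .
\]
Altogether,
\[
\E_x|F_1-F_0|\le\Big(\frac{4C_1C_2}R+2Ma(R)\,\delta_{\ell-2}\Big)g_\ell+C'\gamma .
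\]
Choose first $R$, and then $\ell$, so that each term in the parentheses is at most $\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diffusion}]
Take $\eta=(1-\rho)/(2C_0)$ and the corresponding $\ell$ from Lemma \ref{lem:main}. Let $x\in\R^d$ be arbitrary, and let $F=F(x_1,\dots,x_N)\in C_b^1$. On the event $\{\|X_k\|\le R_0\}$, apply the lemma conditionally on $X_{\le k}$ to the function $F_{k+\ell}(X_{\le k},\cdot)$ of the next $\ell$ states. By (\ref{jensen}), and (\ref{rec}) with $H=F_k$,
\[
s_k\le\rho\,s_{k+1}+\frac{1-\rho}2\,s_{k+\ell}+C\sum_{j=0}^{\ell-1}g_{k+j},\qquad k\ge0 .
\]
Choose $\theta\in(0,1)$ with $\rho\theta^{-1}+\frac12(1-\rho)\theta^{-\ell}\le1$. Multiply by $\theta^k$ and sum over $k\ge0$. Only finitely many terms are nonzero, and we get
\[
\sum_{k\ge0}\theta^ks_k\le\sum_{k\ge1}\theta^ks_k+C\ell\theta^{-\ell}\sum_{k\ge1}\theta^kg_k .
\]
Thus $s_0\le C\ell\theta^{-\ell}\sum_{k\ge1}\theta^kg_k$, with constants that do not depend on $x$, $N$ or $F$. This is condition (ii) of Theorem \ref{thm:criterion}.
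\end{proof}

\section{Conclusion and outlook}

For the chains of Theorem \ref{thm:compact} with a Lipschitz density, and for those of Theorem \ref{thm:diffusion}, an $\epsilon$-approximation of each step is a $K\epsilon$-approximation of the infinite trajectory. The precision of such a simulation can therefore be fixed without knowing how long it will run. Several questions remain. For bounded $L$ and $M$, the best exponent of $1/m$ in Theorem \ref{thm:compact} lies between $1$ and $4$. We do not know whether $K=O(1/h)$ in Theorem \ref{thm:diffusion} as $h\downarrow0$. It would also be useful to have checkable conditions for densities that vanish somewhere, and a suitable notion of shadowing for kernels with atoms, such as that of the Metropolis algorithm.

\begin{thebibliography}{99}

\bibitem{AJK} A.~Alfonsi, B.~Jourdain and A.~Kohatsu-Higa, \emph{Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme}, arXiv:1209.0576.

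\bibitem{Bor} C.~Borell, \emph{The Brunn--Minkowski inequality in Gauss space}, Invent. Math. 30 (1975), 207--216.

\bibitem{CW} N.~Chandramoorthy and Q.~Wang, \emph{On the probability of finding a nonphysical solution through shadowing}, arXiv:2010.13768.

\bibitem{DM} F.~Delarue and S.~Menozzi, \emph{Density estimates for a random noise propagating through a chain of differential equations}, J. Funct. Anal. 259 (2010), 1577--1630.

\bibitem{DG1} L.~Devroye and C.~Gravel, \emph{Sampling with arbitrary precision}, arXiv:1502.02539.

\bibitem{DG2} L.~Devroye and C.~Gravel, \emph{The expected bit complexity of the von Neumann rejection algorithm}, arXiv:1511.02273.

\bibitem{GL} E.~Gobet and C.~Labart, \emph{Sharp estimates for the convergence of the density of the Euler scheme in small time}, Electron. Commun. Probab. 13 (2008), 352--363.

\bibitem{HM} M.~Hairer and J.~C.~Mattingly, \emph{Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing}, Ann. of Math. 164 (2006), 993--1032.

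\bibitem{Jer} M.~Jerrum, \emph{On the approximation of one Markov chain by another}, arXiv:math/0312340.

\bibitem{JM} J.~E.~Johndrow and J.~C.~Mattingly, \emph{Coupling and decoupling to bound an approximating Markov chain}, arXiv:1706.02040.

\bibitem{KY} D.~E.~Knuth and A.~C.~Yao, \emph{The complexity of nonuniform random number generation}, in Algorithms and Complexity, Academic Press, 1976, 357--428.

\bibitem{KS} A.~Kulik and M.~Scheutzow, \emph{A coupling approach to Doob's theorem}, Rend. Lincei Mat. Appl. 26 (2015), 83--92.

\bibitem{Kuw} K.~Kuwada, \emph{Duality on gradient estimates and Wasserstein controls}, J. Funct. Anal. 258 (2010), 3758--3774.

\bibitem{Mon} P.~Monmarch\'e, \emph{Wasserstein contraction and Poincar\'e inequalities for elliptic diffusions with high diffusivity}, arXiv:2201.07523.

\bibitem{Num} E.~Nummelin, \emph{A splitting technique for Harris recurrent Markov chains}, Z. Wahrsch. Verw. Gebiete 43 (1978), 309--318.

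\bibitem{Pil} S.~Yu.~Pilyugin, \emph{Shadowing in Dynamical Systems}, Lecture Notes in Math. 1706, Springer, 1999.

\bibitem{PT} S.~Yu.~Pilyugin and S.~Tikhomirov, \emph{Lipschitz shadowing implies structural stability}, Nonlinearity 23 (2010), 2509--2515.

\bibitem{RS} D.~Rudolf and N.~Schweizer, \emph{Perturbation theory for Markov chains via Wasserstein distance}, arXiv:1503.04123.

\bibitem{Str} V.~Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist. 36 (1965), 423--439.

\bibitem{Tup} P.~F.~Tupper, \emph{The relation between approximation in distribution and shadowing in molecular dynamics}, arXiv:0805.3999.

\bibitem{Lang} \emph{Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity}, preprint, arXiv:2612.47142.

\bibitem{Wang} F.-Y.~Wang, \emph{Exponential contraction in Wasserstein distances for diffusion semigroups with negative curvature}, arXiv:1603.05749.

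\end{thebibliography}

\appendix

\section{Positivity of the density and the size of the constant}\label{app:a}

Fix a smooth density $\varphi_0$ supported in $[-1/4,1/4]$. For $0\le m<1$, consider the chain on the circle
\[
X_{n+1}=2X_n+\xi_{n+1}\pmod 1,
\]
where the $\xi_n$ are i.i.d.\ with density $m+(1-m)\varphi_0$ on $[-1/2,1/2)$. Its transition density has minimum $m$, and its maximum and Lipschitz constant are bounded uniformly in $m$.

The exact chain $X'$ started at $\epsilon$ is an $\epsilon$-simulation of the chain $X$ started at $0$. Take any coupling of the two. Each trajectory determines its noise, $(\xi_n)$ or $(\xi_n')$. Let $v_n\in[-1/2,1/2)$ represent $X_n'-X_n$. Then
\begin{equation}\label{lift}
v_{n+1}=2v_n+\xi_{n+1}'-\xi_{n+1}+I_n,\qquad I_n\in\mathbb Z .
\end{equation}

Suppose first that $m=0$ and $\epsilon<1/6$. If $|v_n|<1/6$ almost surely for all $n\le N$, then $|I_n|<1$ for $n<N$. So $I_n=0$ and $\E v_N=2^N\epsilon$, which is impossible for $N=\lceil\log_2(1/\epsilon)\rceil$. Under every coupling, a single error of size $\epsilon$ thus reaches size $1/6$ within $N$ steps with positive probability.

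Yet the laws at a single time contract. The density $f_n$ of $\sum_{j<n}2^j\xi_{n-j}\pmod1$ has Fourier coefficients $\prod_{j<n}\hat\varphi_0(2^jk)$. Therefore
\[
\sup|f_n'|\le\sum_{k\ne0}2\pi|k\,\hat\varphi_0(k)|\prod_{j=1}^{n-1}\sup_{|i|\ge2^j}|\hat\varphi_0(i)|=O(4^{-n}),
\]
and $f_n\ge1/2$ for large $n$. Started at $x$, the state $X_n$ has density $f_n(\cdot-2^nx)$. By (\ref{density}), for each large $n$ separately, the laws of $X_n$ from $x$ and $x'$ can be coupled within $O(2^{-n})\|x-x'\|$. Hence uniform ergodicity and exponential contraction in the Wasserstein $L_\infty$-distance, even together, do not imply shadowing.

Now let $m>0$, and suppose that shadowing holds with constant $K$. Take a coupling with $|v_n|\le K\epsilon$ for all $n$, where $3K\epsilon\le1/4$. In (\ref{lift}) we have $|I_n|\le1$, and $I_n\ne0$ forces $|\xi_{n+1}|\ge1/2-3K\epsilon$. This event has probability $6Km\epsilon$. So $\E v_{n+1}\ge2\,\E v_n-6Km\epsilon$, and
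\[
\E v_n\ge2^n(1-6Km)\,\epsilon .
\]
Since $v_n$ is bounded, we must have $K\ge1/(6m)$.

\section{Couplings built one step at a time can fail}\label{app:b}

A coupling of two exact chains is \emph{co-adapted} if, given both pasts, $X_{n+1}$ has law $P(X_n,\cdot)$ and $X'_{n+1}$ has law $P(X_n',\cdot)$. Using the same random numbers for both chains gives such a coupling, and so does applying an optimal transport at each step.

Consider the chains of appendix \ref{app:a}, started at $0$ and $\epsilon\in(0,1/12)$, with $0<m\le1/14$. By Theorem \ref{thm:compact}, they can be kept within $K\epsilon$ forever. Take instead any co-adapted coupling, put $w_n=\esssup|v_n|$, and suppose that $w_n\le1/12$ for all $n$. In (\ref{lift}), $|I_n|\le1$, and $I_n\ne0$ forces
\[
|\xi_{n+1}|\ge\tfrac12-(w_{n+1}+2|v_n|)\ge\tfrac14 .
\]
Given both pasts, this has probability $2m(w_{n+1}+2|v_n|)$, while $\xi_{n+1}'-\xi_{n+1}$ has mean zero. Taking conditional expectations in (\ref{lift}) gives
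\[
w_{n+1}\ge2|v_n|-2m(w_{n+1}+2|v_n|)\quad\text{almost surely}.
\]
It follows that
\[
w_{n+1}\ge2\,\frac{1-2m}{1+2m}\,w_n\ge\frac32\,w_n ,
\]
which contradicts the bound on $w_n$, since $w_0=\epsilon>0$. So, however small $\epsilon$ is, every co-adapted coupling lets the two chains move more than $1/12$ apart with positive probability. The coupling of Theorem \ref{thm:compact} therefore cannot, in general, be co-adapted.

\end{document}
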